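\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fp}[2]{\langle #1,#2\rangle_F}
\newcommand{\pr}{\operatorname{pr}_{\cL}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\He}{\operatorname{He}}

\title{The Inductive Bias of Random Features with Projection\\ And Its Implications for Length Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

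\begin{document}
\maketitle

\begin{abstract}
Low-Dimension-to-High-Dimension (LDHD) generalization asks a model trained on a face of the Boolean cube to be correct on the whole cube. Chen, Yang, Liang and Lin state that random features of a rank-$r$ projection of the input converge to a min-degree interpolator that does not depend on the activation. We show that this fails in general, and we determine what happens under an arbitrary projection of the relevant bits. The right reference is the least interpolator of de Boor and Ron. Let $D$ be its degree, and let $\kappa$ be the lowest degree of a nonzero polynomial vanishing on the projected training patterns. The model deviates from the least interpolator by $O(1/r)$ if $D\le\kappa$ and by $O(r^{\lceil (D-\kappa)/2\rceil-1})$ otherwise. The second bound is attained for all $D>\kappa$. Among activations with no vanishing Hermite coefficient, the deviation tends to zero on every task exactly when $\sigma''=\gamma\sigma$ for a constant $\gamma$. For these activations we also find the limit when a constant fraction of the bits is frozen in training. Finally, if the activation is a polynomial and the irrelevant bits are compressed generically, the model converges at rate $1/r$ to the min-degree interpolator w.r.t.\ an explicit set that depends on the activation. This proves a conjecture of Pushkin, Berthier and Abbe.
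\end{abstract}

\section{Introduction}

Models that solve small instances of a reasoning problem often fail on larger ones \cite{anil,zhou}. Chen et al.\ \cite{chen} trace this failure of \emph{length generalization} to LDHD generalization: some latent coordinates never vary in training, so their effect on the prediction is decided by inductive bias alone. To design a model that extrapolates, one has to know which interpolator its training selects.

For random features on the Boolean cube, Abbe et al.\ \cite{abbe} proved that the selected interpolator has minimal degree profile. Theorem~2 of \cite{chen} extends this statement to the Random Feature Model with Projection (RFMP), which sees $z=V^\intercal x$ in place of $x$. It asserts that, for a sparse target, the model converges to the min-degree interpolator w.r.t.\ $\cB(V)=\{\prod_{i\in A}z_i\}_{A\subseteq[r]}$. The proof applies the Boolean theorem to $z$. However, $z$ need not be Boolean, and this changes the answer.

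\begin{example}\label{ex:relu}
Let $s_1,s_2,s_3$ be the last three of $N$ bits, with $s_3=1$ throughout training, and let the target be $s_1s_2$. Let $V$ keep the first $N-3$ bits and replace the last three by $z_\pm=(s_1+s_2)/2\pm s_3/\sqrt2$. Then $s_1s_2=2z_+z_-$. Any other interpolator in the span of $\cB(V)$ is obtained by adding $1-(z_+-z_-)/\sqrt2$ times a function of the first $N-3$ bits, which only creates new nonzero coefficients. The min-degree interpolator w.r.t.\ $\cB(V)$ is therefore the target itself. Yet we prove that, with the ReLU activation, the model learns
\[
s_1s_2+\frac{\pi}{2}(1-s_3)+O(1/N).
\]
Its error tends to $\pi$ at every unseen point.
\end{example}

\subsection{Our Main Works}

We replace Theorem~2 of \cite{chen} by quantitative results that allow any projection of the relevant bits.

\textbf{Min-Degree Bias with a Rate and a Growing Length Gap.}
The model does not depend on the basis chosen for the range of $V$, and neither should the notion of degree profile. We use all normalized monomials in place of $\cB(V)$, which leads to the least interpolator. Theorem~\ref{thm:conv} proves convergence to it when the projected training points have equal norms, and also when $\sigma''=\gamma\sigma$. The error is $O((N-N_0)/r)$, where $N_0$ is the training length. When $N-N_0$ is proportional to $r$, each homogeneous part of the interpolator is multiplied by an explicit factor.

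\textbf{A Sharp Error Law for General Activations.}
Theorem~\ref{thm:law} bounds the deviation from the least interpolator by a power of $r$ determined by two degrees, $D$ and $\kappa$. It gives the leading coefficient when $D-\kappa$ is positive and odd. Theorem~\ref{thm:sharp} shows that the power is optimal for all $D>\kappa$, and that $\sigma''=\gamma\sigma$ is necessary for the min-degree bias to hold on all tasks. With a bounded activation and a sparse $\pm1$-valued target, predictions at length $N_0+1$ can grow like any fixed power of $N$.

\textbf{The Exact Limit under Compression.}
For polynomial activations and a generic compression of the irrelevant bits, Theorem~\ref{thm:comp} identifies the limit as a min-degree interpolator w.r.t.\ a new linearly independent set. The theorem also covers real-valued inputs in the sparse regime, whose characterization was left open by Pushkin et al.\ \cite{pushkin}. They conjectured that the learned degree can exceed the minimal degree by an arbitrary amount. Corollary~\ref{cor:gap} proves this and gives the exact gap in their example.

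Section~\ref{sec:setting} fixes the setting, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:further} draws consequences for model design. The proofs are in the appendices.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $|\cdot|$ for the Euclidean norm. For a multi-index, $|\alpha|=\sum_i\alpha_i$ and $\alpha!=\prod_i\alpha_i!$. A \emph{form} is a homogeneous polynomial, $P_k$ is the degree-$k$ part of $P$, and $\Delta$ is the Laplacian. The Fischer inner product is $\fp PQ=(P(\partial)Q)(0)$, with norm $\|\cdot\|_F$. With $G\sim\mathcal N(0,1)$, we associate to an activation $\sigma$ the quantities
\[
\mu_k(q)=\frac{d^k}{dt^k}\E\,\sigma(t+\sqrt q\,G)\Big|_{t=0},\qquad \mu_k=\mu_k(1),\qquad \varphi(t)=\sum_{k\ge0}\frac{\mu_k^2}{k!}t^k .
\]
Thus $\mu_k=\E[\sigma(G)\He_k(G)]$ is the $k$-th Hermite coefficient. When the denominators are nonzero, we put
\[
\rho_k=\frac{\mu_{k+1}}{\mu_k},\qquad \delta^j\rho_k=\sum_{l=0}^j(-1)^{j-l}\binom jl\rho_{k+2l}.
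\]

\section{Related Work}

\textbf{Min-degree bias and length generalization.}
Abbe et al.\ \cite{abbe} treat unprojected Boolean inputs when the unseen set is determined by a bounded number of bits. The closest work to ours is that of Pushkin et al.\ \cite{pushkin}. For polynomial activations with vanishing weights, they prove that the terms above the minimal degree tend to zero, without identifying the remaining terms. At the standard weight scale they extend the min-degree bias to roots of unity, and they compute one real-valued counterexample, with a quadratic activation. Later work on inductive bias for length generalization \cite{chenpe,singh} concerns position embeddings, which we do not study.

\textbf{Flat kernels and polynomial interpolation.}
The least interpolator is due to de Boor and Ron \cite{dbr}. Driscoll and Fornberg \cite{df} initiated the study of increasingly flat radial kernels. Such interpolants can diverge on degenerate point sets \cite{fwl}. Larsson and Fornberg \cite{lf} relate the order of divergence to degrees attached to the point set, and the exponent in Theorem~\ref{thm:law} is an analogue of theirs. Schaback \cite{schaback} proved that flat Gaussian interpolants converge to the least interpolator, which is the model for Theorem~\ref{thm:conv}. We borrow graded bases of functionals and the rescaling of Gram matrices from \cite{dbr,schaback,bu}. Our kernels are in general neither radial nor flat, and the training set grows exponentially with the dimension. We also use the Hermite expansion of neural kernels \cite{dfs} and the convergence of spherical harmonics to Hermite polynomials, as in \cite{gmmm}.

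\section{LDHD Generalization with Projections}\label{sec:setting}

As in \cite{chen}, the training set is all of $\cX_{N_0}=\{\pm1\}^{N_0}\times\{1\}^{N-N_0}$, and the test set is $\cX_N=\{\pm1\}^N$. We call the last $N-N_0$ bits \emph{frozen}. Throughout, $\sigma$ is continuous and $|\sigma(t)|\le Ce^{C|t|}$ for some $C$.

\begin{definition}[RFMP \cite{chen}]
For $V\in\R^{N\times r}$ with orthonormal columns, let
\[
f^{V,K}(x;a)=\frac1{\sqrt K}\sum_{k=1}^Ka_k\,\sigma\big(\ip{w_k}{V^\intercal x}+b_k\big),
\]
where the $(w_k,b_k)$ are independent with law $\mathcal N(0,I_{r+1}/r)$. The vector $a$ is trained from $0$ on the square loss, by gradient flow or by gradient descent with a small enough step. The \emph{learned function} $\hat f$ is the limit as first the training time and then $K$ tend to infinity.
\end{definition}

This limit exists almost surely (Lemma~\ref{lem:kernel}). Following \cite{abbe}, we formalize sparsity by placing a fixed task among a growing number of irrelevant bits.

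\begin{definition}[Sparse Task]\label{def:task}
A \emph{core} consists of integers $0\le n_0<n$, a matrix $V_0\in\R^{n\times r_0}$ with orthonormal columns, and a function $c:\R^{r_0}\to\R$. The input is
\[
x=(\xi,s,\eta)\in\{\pm1\}^{d_1}\times\{\pm1\}^n\times\{\pm1\}^{d_2},\qquad N=d_1+n+d_2,\quad N_0=d_1+n_0 .
\]
The projection is $V=\operatorname{diag}(W,V_0,I_{d_2})$, where $W\in\R^{d_1\times d}$ has orthonormal columns, so that $r=d+r_0+d_2$. We put $u=V_0^\intercal s$ and $y=W^\intercal\xi$. The target is $c(u)$. During training, $u$ and $y$ range over
\[
S=V_0^\intercal\big(\{\pm1\}^{n_0}\times\{1\}^{n-n_0}\big),\qquad Y=W^\intercal\{\pm1\}^{d_1}.
\]
\end{definition}

The core and $\sigma$ are fixed while $r\to\infty$. Implied constants may depend on them, but not on $W$ or $x$.

\begin{remark}\label{rem:rot}
The weights are isotropic, so multiplying $V$ on the right by an orthogonal matrix does not change $\hat f$. Our results apply to all these rotations of $V$.
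\end{remark}

\section{Main Results}\label{sec:results}

We use the degree profiles of \cite{abbe,chen}, with the degree of each element prescribed as part of the set.

\begin{definition}[Min-Degree Interpolator w.r.t.\ $\cB$]
Let $\cB$ be a linearly independent set whose elements carry nonnegative integer degrees. The \emph{degree profile} of $\sum_{\psi\in\cB}\beta_\psi\psi$ is the sequence $(\sum_{\deg\psi=k}\beta_\psi^2)_k$. Two profiles are compared at the largest $k$ where they differ. A \emph{min-degree interpolator w.r.t.\ $\cB$} is an interpolator in $\spn\cB$ with the smallest profile.
\end{definition}

Let $\cB_0=\{u^\alpha/\sqrt{\alpha!}\}_\alpha$ with the usual degrees. This set is orthonormal for the Fischer product. Each function $F$ on $S$ has a unique min-degree interpolator $\Pi F$ w.r.t.\ $\cB_0$, namely its \emph{least interpolator} (Lemma~\ref{lem:least}). The map $\Pi$ is linear, and its range is $\cL=\bigoplus_k\cL_k$, where $\cL_k$ is a space of forms of degree $k$. If $S\subseteq\{\pm1\}^{r_0}$, then $\Pi F$ is the min-degree interpolator of \cite{abbe}. We write
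\[
g=\Pi c,\qquad D=\deg g,\qquad L=\max\{k:\cL_k\ne0\},\qquad \kappa=\min\{\deg P:P\ne0,\ P|_S=0\},
\]
with $D=0$ if $g=0$.

\subsection{Convergence to the Least Interpolator}

\begin{theorem}\label{thm:conv}
Suppose that $\mu_0,\dots,\mu_L\ne0$ and that $\theta:=d_2/r\le\theta_0$ for a fixed $\theta_0<1$. Assume one of the following:
\begin{enumerate}
\item[(i)] $W=I$, and all points of $S$ have the same norm;
\item[(ii)] $\sigma''=\gamma\sigma$ for some $\gamma\in\R$, with $W$ and the core arbitrary.
\end{enumerate}
Then, with $\theta(x)=\frac1r\sum_i\eta_i$, uniformly on $\cX_N$,
\[
\hat f(x)=\sum_{k=0}^D\frac{\varphi^{(k)}(\theta(x))}{\varphi^{(k)}(\theta)}\,g_k(u)+O(1/r).
\]
In particular, $\hat f(x)=g(u)+O((N-N_0)/r)$.
\end{theorem}

Case (i) includes the unprojected model. Case (ii) includes $e^t$ and $\sin t+\cos t$. The min-degree bias thus holds when $N-N_0=o(r)$, and this range cannot be enlarged. For example, if $\sigma=\exp$, the model learns $e^{\theta(x)-\theta}g(u)+O(1/r)$.

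\subsection{General Activations}

Let $\pr$ be the Fischer-orthogonal projection onto $\cL$. For $h\in\cL_k$, let $Th$ be the form of degree $k+1$ such that $\fp{Th}{P}=\fp h{\Pi P}$ for all forms $P$ of degree $k+1$. We extend $T$ linearly to $\cL$.

\begin{theorem}\label{thm:law}
Let $W=I$, $d_2=0$ and $\mu_0,\dots,\mu_L\neq0$. Put $m=\max\{0,\lceil(D-\kappa)/2\rceil\}$. For every core, uniformly on $\cX_N$,
\[
\hat f(x)=g(u)+O(r^{m-1}).
\]
If $D=\kappa+2m-1$ with $m\ge1$, then
\begin{equation}\label{eq:lead}
\hat f(x)=g(u)+r^{m-1}\frac{\mu_\kappa}{\mu_D}\,(TH-\Pi TH)(u)+O(r^{m-2}),
\end{equation}
where $H\in\cL_{\kappa-1}$ is given by
\begin{equation}\label{eq:H}
H=\sum_{0\le i\le (L-D)/2}\frac{(-1)^i\,\delta^{m+i}\rho_{\kappa-1}}{2^{m+2i}\,i!\,(m+i)!}\;\Delta^{m+i}\pr\big(|u|^{2i}g_D\big).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:small}
Our proof also covers the small-feature regime of \cite{pushkin}, where $V=V_0$ is any fixed projection, the target need not be sparse, and the weights have variance $\eps\to0$. If $\sigma$ is smooth and each derivative grows at most exponentially, Theorem~\ref{thm:law} holds there with $1/\eps$ in place of $r$ and $\sigma^{(k)}(0)$ in place of $\mu_k$.
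\end{remark}

The next theorem shows that the exponent in Theorem~\ref{thm:law} and the condition on $\sigma$ in Theorem~\ref{thm:conv}(ii) are both optimal.

\begin{theorem}\label{thm:sharp}
Let $W=I$, $d_2=0$, and $\mathrm{err}=\max_{x\in\cX_N}|\hat f(x)-g(u)|$.
\begin{enumerate}
\item[(a)] Let $\sigma(t)=te^t$. For all integers $D>\kappa\ge1$, there is a core with these parameters and one frozen bit for which $\mathrm{err}=\Theta(r^{\lceil(D-\kappa)/2\rceil-1})$.
\item[(b)] Suppose that $\mu_k\ne0$ for all $k$. Then $\mathrm{err}\to0$ for every core if and only if $\sigma''=\gamma\sigma$ for some $\gamma\in\R$. Moreover, $\mathrm{err}\to\infty$ for some core unless $(\rho_{2j})_{j\ge0}$ and $(\rho_{2j+1})_{j\ge0}$ are both arithmetic progressions.
\end{enumerate}
\end{theorem}

\begin{example}[Pooled Parity]\label{ex:parity}
Let $u_1=(s_1+\dots+s_{2m})/\sqrt{2m}$, and let $u_2=x_N$ be the only frozen bit. Take $W=I$ and the target $s_1\cdots s_{2m}$, which is a function of $u_1$. If $\mu_0,\dots,\mu_{2m}\neq0$, then \eqref{eq:lead} becomes (Appendix~\ref{app:sharp})
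\begin{equation}\label{eq:parity}
\hat f(x)=s_1\cdots s_{2m}+r^{m-1}\,\frac{m^m}{m!}\,\frac{\mu_1}{\mu_{2m}}\,\delta^m\rho_0\,(x_N-1)+O(r^{m-2}).
\end{equation}
For ReLU, $\mu_0=\mu_2=(2\pi)^{-1/2}$, $\mu_1=1/2$ and $\mu_3=0$. Taking $m=1$ and using Remark~\ref{rem:rot} proves the claim in Example~\ref{ex:relu}.
\end{example}

\subsection{Projections That Compress the Irrelevant Bits}

Call $Y\subseteq\R^d$ \emph{$p$-determining} if no nonzero polynomial of degree at most $p$ vanishes on it. In Definition~\ref{def:task}, this holds whenever $d_1\ge d+p-1$ and every $d$ rows of $W$ are linearly independent (Lemma~\ref{lem:generic}). It is therefore enough to discard $p-1$ generic directions.

In this case the variance $q(x)=(1+|V^\intercal x|^2)/r$ of the preactivations acts as one more input variable. Let $\sigma$ be a polynomial of degree $p$, and let $\tilde u=(u_0,u)$, where $u_0$ accounts for the bias. Define polynomials in $(\tilde u,q)$ by
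\[
\psi_{\alpha,j}(\tilde u,q)=\frac{q^j\,\mu_{|\alpha|+2j}(q)}{\sqrt{2^j\,j!\,\alpha!}}\;e^{-q\Delta/2}\,\tilde u^\alpha,\qquad |\alpha|+2j\le p,
\]
where $\Delta$ acts on $\tilde u$. Let $\cB_\sigma$ be the set of these polynomials, and give $\psi_{\alpha,j}$ the degree $|\alpha|+j$.

\begin{theorem}\label{thm:comp}
Let $\sigma$ be a polynomial of degree $p\ge1$ with all $p+1$ coefficients nonzero. Let $d_2=0$ and $D\le p$, and let $Y$ be $p$-determining. Then $\cB_\sigma$ is linearly independent, and there is a unique min-degree interpolator $g_\sigma=\sum\beta^*_{\alpha,j}\psi_{\alpha,j}$ w.r.t.\ $\cB_\sigma$ for the conditions
\begin{equation}\label{eq:cons}
g_\sigma((1,v),q)=c(v)\qquad\text{for all }v\in S,\ q\in\R .
\end{equation}
Moreover,
\[
\hat f(x)=\sum_{\alpha,j}\big(\beta^*_{\alpha,j}+O(1/r)\big)\,\psi_{\alpha,j}\big((1,u),q(x)\big),
\]
with coefficients that do not depend on $x$. The same holds for real inputs $(u,y)\in\R^{r_0}\times\R^d$ and any finite training set $S\times Y$ with $Y$ $p$-determining, where now $q=(1+|u|^2+|y|^2)/r$.
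\end{theorem}

The condition $D\le p$ is necessary for the model to fit the data. Infinite training supports $S\times Y$ are covered too, since finite subsets impose the same conditions on polynomials of degree at most $p$. For the Gaussian inputs used in \cite{pushkin}, $q\to1$ in all moments, so the model converges to $g_\sigma((1,u),1)$.

\begin{corollary}\label{cor:gap}
Let $\sigma(t)=(1+t)^p$, $r_0=1$, $S=\{1\}$ and $c\equiv1$, so that $D=0$. Then the limit $u\mapsto g_\sigma((1,u),1)$ has degree exactly $\lfloor p/2\rfloor$.
\end{corollary}

Pushkin et al.\ proved the case $p=2$, observed degree two in an experiment with $p=4$, and conjectured that the degree is unbounded in $p$. As a check, for $p=2$ the elements of $\cB_\sigma$ of degree at most one are $1+q$, $2u_0$, $2u$ and $\sqrt2q$. The min-degree coefficients are $\frac15,\frac15,\frac15,-\frac1{5\sqrt2}$. This gives $g_\sigma((1,u),q)=(3+2u)/5$, which is their formula.

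\section{Further Implications}\label{sec:further}

\subsection{Projections for Length Generalization}

\begin{corollary}\label{cor:ldhd}
Assume the hypotheses of Theorem~\ref{thm:conv} with $N-N_0=o(r)$, or those of Theorem~\ref{thm:law} with $D\le\kappa$. Then $\max_{\cX_N}|\hat f(x)-c(u)|\to0$ if and only if $c$ agrees on $V_0^\intercal\{\pm1\}^n$ with an element of $\cL$. The space $\cL$ contains the products $\prod_{i\in A}(V_0u)_i$ for $A\subseteq[n_0]$. They form a basis if the first $n_0$ rows of $V_0$ are linearly independent.
\end{corollary}

The products that extrapolate are thus those of the coordinates of $V_0V_0^\intercal s$. A projection can help only by lowering the rank. Consider the target $4s_1+3s_2$ with $s_2$ frozen, from Example~3 of \cite{chen}. The square matrix proposed there is equivalent to no projection, and it gives $g=4s_1+3$. Its first column $(0.8,0.6)^\intercal$ alone gives $g=5u=4s_1+3s_2$. Here $D=1$ and $\kappa=2$, so every activation with $\mu_0\mu_1\ne0$ generalizes.

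Lowering the rank on the irrelevant bits can do harm. Take $\sigma=(1+t)^2$, the constant target $1$, and a core consisting of one frozen bit. With $W=I$, the prediction on unseen inputs tends to $1$. If $W$ removes only the all-ones direction, Theorem~\ref{thm:comp} applies, and the prediction tends to $1/5$.

\subsection{Activations for Length Generalization}

Without a projection, and with boundedly many frozen bits, all activations with nonzero Hermite coefficients have the same limit. With a projection, even adding a constant to the activation matters. On the pooled parity of $2m$ bits, $\sin t+\cos t$ has test error $O(1/N)$. For $1+\sin t+\cos t$, we have $\rho_0=1/(1+\sqrt e)$ and $\rho_{2j}=1$ for $j\ge1$. Hence $\delta^m\rho_0\neq0$, and by \eqref{eq:parity} the error at every unseen point is $\Theta(N^{m-1})$.

\section{Conclusion and Discussion}

The inductive bias of an RFMP depends on both the projection and the activation. We found which activations give a min-degree bias for every core, the sharp order of the deviation in general, and the exact limit for polynomial activations under generic compression.

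Our results concern infinite width and training to convergence. At the standard weight scale, they do not cover projections that mix the core with a growing number of other bits. The limit under compression also remains open for nonpolynomial activations other than those of Theorem~\ref{thm:conv}(ii).

\appendix

\section{Background on Kernels and Least Interpolation}

The facts in this section are standard. We include proofs in the form needed later. Throughout, $\eps=1/r$.

\textbf{The Kernel.}
Let $\Psi(q,q',t)=\E[\sigma(X)\sigma(X')]$ for a centered Gaussian pair with variances $q,q'$ and covariance $t$. Differentiating the Gaussian density shows that $\Psi$ is smooth where $t^2<qq'$. By Cauchy--Schwarz, it is bounded when $q,q'$ are bounded. The Hermite expansion and the heat equation give
\begin{equation}\label{eq:mehler}
\Psi(q,q',t)=\sum_{k\ge0}\frac{\mu_k(q)\mu_k(q')}{k!}t^k,\qquad \frac{d}{dq}\mu_k(q)=\frac12\mu_{k+2}(q).
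\end{equation}
The kernel of the model is
\[
\Sigma(x,x')=\Psi\big(q(x),q(x'),\eps+\eps\ip{V^\intercal x}{V^\intercal x'}\big),\qquad q(x)=\eps(1+|V^\intercal x|^2).
\]
A \emph{kernel combination} is a linear combination of the functions $\Sigma(\cdot,x')$ over training points $x'$.

\begin{lemma}\label{lem:kernel}
The limit $\hat f$ exists almost surely. If a kernel combination fits the training labels, it equals $\hat f$.
\end{lemma}

\begin{proof}
Let $X$ be the training set, $\ell$ the label vector, and $\Sigma^K$ the empirical kernel of the $K$ features. Training converges to the least-squares solution of minimum norm, which predicts $\Sigma^K_{xX}(\Sigma^K_{XX})^+\ell$. Almost surely, $\Sigma^K\to\Sigma$ and every feature vector lies in the range of $\Sigma_{XX}$. Hence $\Sigma^K_{XX}$ and $\Sigma_{XX}$ eventually have the same range, and the pseudoinverses converge. Thus $\hat f(x)=\Sigma_{xX}\Sigma_{XX}^+\ell$. Since $\Sigma$ is positive semidefinite, $\Sigma_{xX}$ vanishes on $\ker\Sigma_{XX}$. So $\ell=\Sigma_{XX}\beta$ implies $\hat f(x)=\Sigma_{xX}\beta$.
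\end{proof}

\textbf{Gaussian Identities.}
For a polynomial $P$ on $\R^{r_0}$, we write $\E P$ for its mean at a standard Gaussian vector $w$. The polynomials $e^{-\Delta/2}w^\alpha$ are the Hermite polynomials. Their orthogonality and integration by parts give
\begin{equation}\label{eq:gauss}
\E[PQ]=\fp{e^{\Delta/2}P}{e^{\Delta/2}Q},\qquad \E[(e^{-\Delta/2}P)\,Q]=\E[P(\partial)Q]=\fp P{e^{\Delta/2}Q}.
\end{equation}
Multiplication by $|w|^2$ is the Fischer adjoint of $\Delta$.

\textbf{Least Interpolation \cite{dbr}.}
A \emph{functional} is a finite linear combination of point evaluations. A superscript indicates the variable on which it acts. Put $\lambda^{[k]}(w)=\lambda^v\ip wv^k/k!$, so that $\lambda(P)=\sum_k\fp{\lambda^{[k]}}{P}$. We say that $\lambda$ has \emph{order at least $k$} if $\lambda^{[j]}=0$ for $j<k$. Define
\[
\cL_k=\{\lambda^{[k]}:\lambda\text{ is supported on $S$ and has order at least }k\},\qquad\cL=\bigoplus_k\cL_k.
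\]

\begin{lemma}\label{lem:least}
\begin{enumerate}
\item[(a)] If $P|_S=0$ and $\deg P\le k$, then $P_k\perp\cL_k$. Every function $F$ on $S$ has exactly one interpolator $\Pi F$ in $\cL$, and this is the unique min-degree interpolator w.r.t.\ $\cB_0$.
\item[(b)] $\cL$ is closed under differentiation and contains all polynomials of degree less than $\kappa$.
\item[(c)] For $h\in\cL_k$, the functional $\lambda_h(F)=\fp h{\Pi F}$ has order at least $k$, with $\lambda_h^{[k]}=h$ and $\lambda_h^{[k+1]}=Th$.
\item[(d)] If $P|_S=0$, $\deg P\le\kappa$ and $h\in\cL$, then $P_\kappa(\partial)h=0$ and $P_\kappa(\partial)Th=-P_{\kappa-1}(\partial)h$.
\item[(e)] $\cL$ grows with $S$. If $S=\prod_iS_i$, then $\cL=\spn\{u^\alpha:\alpha_i<|S_i|\text{ for all }i\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\lambda$ is supported on $S$ and has order at least $k$, then $\fp{\lambda^{[k]}}{P_k}=\lambda(P)=0$. Hence no nonzero element of $\cL$ vanishes on $S$. The spaces $\cL_k$ are isomorphic to the successive quotients of the filtration by order, so $\dim\cL=|S|$. Restriction to $S$ is therefore bijective on $\cL$. Any other interpolator is $\Pi F+P$, where $P\ne0$ vanishes on $S$. With $k=\deg P$, the profile is unchanged above $k$ and increases by $\|P_k\|_F^2$ at $k$.

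(b) We have $\partial_i\lambda^{[k]}=\tilde\lambda^{[k-1]}$ for $\tilde\lambda(F)=\lambda(v_iF)$, which has order at least $k-1$. By (a), $\Pi$ does not raise degrees. If $\deg P<\kappa$, then $P-\Pi P$ has degree less than $\kappa$ and vanishes on $S$, so it is zero.

(c) Since $\Pi$ does not raise degrees, $\lambda_h$ has order at least $k$. So $\lambda_h^{[k]}$ lies in $\cL_k$ and has the same inner products with $\cL_k$ as $h$. The last claim is the definition of $T$.

(d) For $h\in\cL_k$ we have $P(\partial)\sum_j\lambda_h^{[j]}=\lambda_h^v(P(v)e^{\ip wv})=0$. Take the parts of degrees $k-\kappa$ and $k+1-\kappa$.

(e) Monotonicity follows from the definition. Tensor products of divided differences show that the listed monomials lie in $\cL$, and there are $|S|$ of them.
\end{proof}

\section{Proofs}

\subsection{Proof for Theorem~\ref{thm:conv}}

For each $v\in S$, we construct a kernel combination $\bar\Sigma(x;v)$ that depends on $x$ only through $(u,\theta(x))$ and satisfies
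\begin{equation}\label{eq:dot}
\bar\Sigma(x;v)=\sum_{k=0}^LA_k(x)\frac{\eps^k\ip uv^k}{k!}+O(\eps^{L+1}),\qquad A_k(x)=\varphi^{(k)}(\theta(x))+O(\eps),
\end{equation}
where $A_k$ does not depend on $v$.

In case (i), fix a core pattern that projects to $v$ and average $\Sigma(x,x')$ over the block $\xi'$ of $x'$. The value $q_*=q(x')$ is the same for all training points, and both $q_*$ and $q(x)$ equal $1+O(\eps)$. The average is
\[
\E\,\Psi\big(q(x),q_*,\theta(x)+\tau+\eps\ip uv\big),\qquad \tau=\eps(1+\zeta_1+\dots+\zeta_d),
\]
where the $\zeta_i$ are independent uniform signs. By Hoeffding's inequality, the event $|\tau|>(1-\theta_0)/2$ has probability $e^{-\Omega(r)}$. On its complement, the arguments lie in a fixed compact set on which $\Psi$ is smooth, and we expand in $\eps\ip uv$. This gives \eqref{eq:dot}. The estimate for $A_k$ follows from a second-order Taylor bound, since $\E\tau=\eps$ and $\E\tau^2\le\eps$.

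In case (ii), $\mu_{k+2}(q)=\gamma\mu_k(q)$. By \eqref{eq:mehler},
\[
\Psi(q,q',t)=e^{\gamma(q+q'-2)/2}\varphi(t),\qquad\varphi''=\gamma^2\varphi,
\]
and hence $\varphi(t+t')+\varphi(t-t')=2\varphi(t)\cosh(\gamma t')$. There are weights $\beta_{y'}=\beta_{-y'}$ on $Y=-Y$ such that
\[
\sum_{y'\in Y}\beta_{y'}\cosh(\gamma\eps\ip y{y'})=e^{-\gamma\eps|y|^2/2}\qquad(y\in Y).
\]
For $\gamma=0$, take uniform weights. Otherwise, solve the system with the positive definite matrix $(e^{|\gamma|\eps\ip y{y'}})_{y,y'\in Y}$ and the same right side. Its solution is even by uniqueness, so it has the required property. Now choose one training point $x'$ above each pair $(y',v)$, and sum $\Sigma(x,x')$ over $y'$ with weights $\beta_{y'}e^{-\gamma q(x')/2}$. Up to a nonzero constant factor, the result is
\[
e^{\gamma\eps|u|^2/2}\,\varphi\big(\theta(x)+\eps+\eps\ip uv\big),
\]
which satisfies \eqref{eq:dot}.

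In both cases $\varphi^{(k)}(\theta)\ge\mu_k^2>0$ for $k\le L$. For $h\in\cL_k$, Lemma~\ref{lem:least}(c) and \eqref{eq:dot} give
\[
F_h(x):=\frac{\lambda_h^v\bar\Sigma(x;v)}{\eps^k\varphi^{(k)}(\theta)}=\frac{\varphi^{(k)}(\theta(x))}{\varphi^{(k)}(\theta)}h(u)+O(\eps\|h\|_F).
\]
Extend $h\mapsto F_h$ linearly to $\cL$. On the training set, $\theta(x)=\theta$ and $F_h$ is a function of $u\in S$. The resulting map $\cL\to\R^S$ is within $O(\eps)$ of restriction to $S$, which is invertible. So some $h=g+O(\eps)$ fits the labels, and $\hat f=F_h$ by Lemma~\ref{lem:kernel}. The last claim of the theorem follows from $|\theta(x)-\theta|\le2d_2/r$. \qed

\subsection{Proof for Theorem~\ref{thm:law}}

Averaging over $\xi'$ as above gives, for $v\in S$, the kernel combination
\[
\bar\Sigma(u,v)=\E\,\Psi\big(1+\eps(|u|^2+1-r_0),\ 1+\eps(|v|^2+1-r_0),\ \tau+\eps\ip uv\big).
\]
In the setting of Remark~\ref{rem:small}, let $\bar\Sigma$ be the kernel itself. The rest of the proof uses only the next lemma, which holds in both settings.

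\begin{lemma}\label{lem:exp}
There are polynomials $\Sigma_j(u,v)$ such that $\bar\Sigma=\sum_{j<M}\eps^j\Sigma_j+O(\eps^M)$ on bounded sets, for every $M$. If $\nu,\lambda$ are functionals of orders at least $k,l$, then
\begin{equation}\label{eq:pair}
\frac{\nu^u\lambda^v\bar\Sigma}{\eps^{(k+l)/2}}=\E\Big[\big(\mu_k\nu^{[k]}+\sqrt\eps\,\mu_{k+1}\nu^{[k+1]}\big)\big(\mu_l\lambda^{[l]}+\sqrt\eps\,\mu_{l+1}\lambda^{[l+1]}\big)\Big]+O(\eps).
\end{equation}
\end{lemma}

\begin{proof}[Proof for Lemma~\ref{lem:exp}]
Replace $\Psi$ by its Taylor polynomial of degree $2M-1$ at $(1,1,0)$. The error is $O((\eps+|\tau|)^{2M})$, by Taylor's theorem if $|\tau|\le1/2$ and by boundedness otherwise. Its expectation is $O(\eps^M)$. The moment $\E(1+\zeta_1+\dots+\zeta_d)^i$ is a polynomial of degree at most $i/2$ in $d=1/\eps-r_0$. So for $i\ge1$, $\E\tau^i$ is a polynomial in $\eps$ without constant term.

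The expected Taylor polynomial is therefore a polynomial in the four quantities $\eps$, $\eps|u|^2$, $\eps|v|^2$ and $\eps\ip uv$. Setting the first to zero leaves the Taylor polynomial of $\Psi$ in the other three. This proves the expansion, and shows that $\Sigma_j$ has only parts of even total degree at most $2j$. By \eqref{eq:mehler}, its part of degree $2j$ is
\begin{equation}\label{eq:top}
\sum_{i+i'+l=j}\mu_{l+2i}\mu_{l+2i'}\frac{|u|^{2i}|v|^{2i'}\ip uv^l}{2^{i+i'}\,i!\,i'!\,l!}
=\sum_{a+b=2j}\mu_a\mu_b\,\E\frac{\ip wu^a\ip wv^b}{a!\,b!}.
\end{equation}
The equality follows by comparing bidegrees in $\E e^{\ip w{u+v}}=e^{|u+v|^2/2}$.

In the setting of Remark~\ref{rem:small}, Taylor's theorem for $\sigma$ gives the expansion with
\[
\Sigma_j=\sum_{a+b=2j}\frac{\mu_a\mu_b}{a!\,b!}\E\big[(\ip wu+G)^a(\ip wv+G)^b\big],
\]
where $G$ is independent of $w$. Again only even degrees occur, and the top part is \eqref{eq:top}.

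The functional $\nu^u\lambda^v$ annihilates polynomials of total degree less than $k+l$. So the first term that can contribute has $j=\lceil(k+l)/2\rceil$, and only its top part contributes. If $k+l$ is even, that contribution has $(a,b)=(k,l)$. If $k+l$ is odd, it has $(a,b)=(k+1,l)$ and $(k,l+1)$. Forms of odd degree have mean zero, so both cases agree with \eqref{eq:pair}.
\end{proof}

\textbf{Step 1: solving the interpolation system.}
For $h=\sum_lh_l\in\cL$, put
\[
F_h=\sum_l\frac{\lambda_{h_l}^v\bar\Sigma(\cdot,v)}{\eps^{(l+D)/2}\mu_l},\qquad Rh=\sum_l\rho_lh_l,\qquad Q_h=h+\sqrt\eps\,TRh .
\]
By \eqref{eq:pair} and Lemma~\ref{lem:least}(c), every fixed functional $\nu$ of order at least $k$ satisfies
\begin{equation}\label{eq:nuF}
\nu(F_h)=\eps^{(k-D)/2}\Big(\E\big[(\mu_k\nu^{[k]}+\sqrt\eps\,\mu_{k+1}\nu^{[k+1]})\,Q_h\big]+O(\eps\|h\|_F)\Big).
\end{equation}
The function $F_h$ fits the labels if and only if $\lambda_P(F_h)=\fp Pg$ for all $P$ in a fixed basis of each $\cL_k$. By \eqref{eq:nuF}, this linear system for $h$ reads
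\begin{equation}\label{eq:sys}
\E\big[(P+\sqrt\eps\,\rho_kTP)\,Q_h\big]+O(\eps\|h\|_F)=\eps^{(D-k)/2}\fp P{g_k}/\mu_k .
\end{equation}
Recall that $g_k=0$ for $k>D$. The system is thus an $O(\sqrt\eps)$ perturbation of
\[
\E[Ph^0]=\fp P{g_D}/\mu_D\qquad(P\in\cL),
\]
whose matrix is positive definite. For small $\eps$, \eqref{eq:sys} therefore has a unique solution $h=h^0+O(\sqrt\eps)$, and $\hat f=F_h$ by Lemma~\ref{lem:kernel}. The operators $e^{\pm\Delta/2}$ preserve $\cL$ by Lemma~\ref{lem:least}(b). Replacing $P$ by $e^{-\Delta/2}P$ and using \eqref{eq:gauss}, we find
\begin{equation}\label{eq:Z}
Z:=e^{\Delta/2}h^0=\frac1{\mu_D}\sum_{i\ge0}\frac{(-1)^i}{2^i\,i!}\pr(|w|^{2i}g_D)\ \in\ \bigoplus_{k\ge D}\cL_k .
\end{equation}

\textbf{Step 2: the upper bound.}
Fix one of the finitely many test values $u$, and let $\nu(F)=F(u)-(\Pi F)(u)$. Then $\hat f(x)-g(u)=\nu(F_h)$. Since $\nu$ annihilates $\cL$, it has order at least $\kappa$, and $\nu^{[j]}\perp\cL$ for every $j$. By \eqref{eq:gauss} and \eqref{eq:Z},
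\begin{equation}\label{eq:cancel}
\E[\nu^{[j]}h^0]=\fp{e^{\Delta/2}\nu^{[j]}}{Z}=0\qquad(j\le D).
\end{equation}
Now apply \eqref{eq:nuF} with $k=\kappa$. It gives $\nu(F_h)=O(\sqrt\eps)$ if $D<\kappa$, and $\nu(F_h)=O(\eps^{(\kappa+1-D)/2})$ if $D\ge\kappa$.

By Cramer's rule, $\hat f(x)$ is a polynomial in finitely many values of $\bar\Sigma$, divided by $\det(\bar\Sigma(v,v'))_{v,v'\in S}$. Both have asymptotic expansions to all orders in integer powers of $\eps$. The expansion of the determinant is not identically zero, because in Step~1 a fixed change of basis and a rescaling by powers of $\eps$ gave a matrix with an invertible limit. So $\nu(F_h)$ has an asymptotic expansion in integer powers of $\eps$, with finitely many negative powers. We may therefore round the exponents above up to integers, which gives $\nu(F_h)=O(\eps^{1-m})$.

\textbf{Step 3: the leading coefficient.}
Let $D=\kappa+2m-1$ with $m\ge1$. By \eqref{eq:nuF}, and by \eqref{eq:cancel} with $j=\kappa+1$,
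\[
\nu(F_h)=\eps^{1/2-m}\big(\mu_\kappa\E[\nu^{[\kappa]}Q_h]+O(\eps)\big).
\]
A form $P$ of degree $k\le\kappa-2$ lies in $\cL$. It has $TP=0$, because $\Pi$ fixes all forms of degree $k+1$. For such $P$, \eqref{eq:sys} gives $\E[PQ_h]=O(\eps)$. The polynomial $\nu^{[\kappa]}-e^{-\Delta/2}\nu^{[\kappa]}$ has degree at most $\kappa-2$, so \eqref{eq:gauss} yields
\[
\E[\nu^{[\kappa]}Q_h]=\E[\nu^{[\kappa]}(\partial)Q_h]+O(\eps).
\]

Let $J=\Pi\nu^{[\kappa]}$. The polynomial $\nu^{[\kappa]}-J$ vanishes on $S$ and has degree at most $\kappa$. By Lemma~\ref{lem:least}(a), $\nu^{[\kappa]}-J_\kappa\perp\cL_\kappa$. Since $\nu^{[\kappa]}\perp\cL_\kappa$ and $J_\kappa\in\cL_\kappa$, we get $J_\kappa=0$. Lemma~\ref{lem:least}(d) now gives $\nu^{[\kappa]}(\partial)Q_h=\sqrt\eps\,J_{\kappa-1}(\partial)Rh$. Hence, by \eqref{eq:gauss},
\[
\nu(F_h)=\eps^{1-m}\Big(\mu_\kappa\fp{J_{\kappa-1}}{e^{\Delta/2}Re^{-\Delta/2}Z}+O(\sqrt\eps)\Big).
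\]
For $P\in\cL_{\kappa-1+2j}$, the part of degree $\kappa-1$ of $e^{\Delta/2}Re^{-\Delta/2}P$ is
\[
\sum_{l=0}^j\frac{(-1)^{j-l}\rho_{\kappa-1+2l}}{2^j\,l!\,(j-l)!}\Delta^jP=\frac{\delta^j\rho_{\kappa-1}}{2^j\,j!}\Delta^jP .
\]
Apply this to the terms of \eqref{eq:Z}, with $j=m+i$. The part of degree $\kappa-1$ of $e^{\Delta/2}Re^{-\Delta/2}Z$ is then $H/\mu_D$. Finally,
\[
\fp{J_{\kappa-1}}H=\fp{\Pi\nu^{[\kappa]}}H=\fp{\nu^{[\kappa]}}{TH}=\nu(TH).
\]
Rounding the exponent of the remainder as in Step~2 proves \eqref{eq:lead}. \qed

\subsection{Proof for Theorem~\ref{thm:sharp} and Example~\ref{ex:parity}}\label{app:sharp}

Given $n_1\ge\kappa\ge1$, take $n=n_1+\kappa$ core bits, freeze only the last, and let
\[
u_1=\frac1{\sqrt{n_1}}\sum_{i\le n_1}s_i,\qquad u_2=\frac1{\sqrt\kappa}\sum_{i>n_1}s_i .
\]
Then $S=S_1\times S_2$, with $|S_1|=n_1+1$ and $S_2=\{(\kappa-2j)/\sqrt\kappa:0\le j<\kappa\}$. Put
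\[
\omega(t)=\prod_{t'\in S_2}(t-t')=t^\kappa-\sqrt\kappa\,t^{\kappa-1}+\cdots .
\]
By Lemma~\ref{lem:least}(e), $\cL$ is spanned by the monomials $u_1^iu_2^j$ with $i\le n_1$ and $j<\kappa$. Hence $L=n_1+\kappa-1$, and the lowest degree of a nonzero polynomial vanishing on $S$ is indeed $\kappa$. The only monomial of degree $\kappa$ outside $\cL$ is $u_2^\kappa$, and $\Pi u_2^\kappa=u_2^\kappa-\omega(u_2)$. Let $H^\circ$ be the coefficient of $u_2^{\kappa-1}$ in $H$. The definition of $T$ gives $TH=\kappa^{-1/2}H^\circ u_2^\kappa$, so
\begin{equation}\label{eq:omega}
TH-\Pi TH=\kappa^{-1/2}H^\circ\,\omega(u_2).
\end{equation}
The value $u_2=-\sqrt\kappa$ occurs in the test set and is not a root of $\omega$. So $\mathrm{err}=\Theta(r^{m-1})$ whenever \eqref{eq:lead} applies and $H^\circ\ne0$.

(a) For $\sigma=te^t$ we have $\mu_k=(k+1)\sqrt e$ and $\rho_k=1+\int_0^1t^k\,dt$. For $j\ge1$, it follows that $\delta^j\rho_k=\int_0^1t^k(t^2-1)^j\,dt$, which has sign $(-1)^j$. Take $n_1=\max\{\kappa,2m+1\}$ and $c=u_1^{2m}u_2^{\kappa-1}\in\cL$. Here $\pr$ only deletes monomials. So each $\Delta^{m+i}\pr(|u|^{2i}c)$ has nonnegative coefficients, and for $i=0$ the coefficient of $u_2^{\kappa-1}$ is $(2m)!$. By \eqref{eq:H}, $(-1)^mH^\circ>0$. This settles $D=\kappa+2m-1$.

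For $D=\kappa+2m$, consider the targets $u_1c$ and $u_1c+c$, which lie in $\cL$ and have degree $D$. Their deviations are $O(r^{m-1})$ and have expansions in integer powers of $r$. The deviation is linear in the target, so at least one of the two has a nonzero coefficient of $r^{m-1}$.

(b) Sufficiency is Theorem~\ref{thm:conv}(ii). For necessity, take $\kappa\in\{1,2\}$, $n_1=2m$ and $c=u_1^{2m}u_2^{\kappa-1}$. Then $D=L$, so \eqref{eq:H} has one term, and
\[
H^\circ=\frac{(2m)!}{2^m\,m!}\,\delta^m\rho_{\kappa-1}.
\]
If $\mathrm{err}\to\infty$ for none of these cores, then $\delta^m\rho_0=\delta^m\rho_1=0$ for all $m\ge2$. By Newton's forward difference formula, $(\rho_{2j})_j$ and $(\rho_{2j+1})_j$ are then arithmetic progressions. If $\mathrm{err}\to0$ for all of these cores, the differences with $m=1$ vanish too, and both sequences are constant. In that case $\mu_{k+2}=\gamma\mu_k$ for all $k$, with $\gamma=\rho_0\rho_1$. The solution of $\tilde\sigma''=\gamma\tilde\sigma$ with $(\tilde\sigma(0),\tilde\sigma'(0))=e^{-\gamma/2}(\mu_0,\mu_1)$ has the same Hermite coefficients as $\sigma$. By completeness of the Hermite polynomials and continuity, $\sigma=\tilde\sigma$.

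Example~\ref{ex:parity} is the case $\kappa=1$, $n_1=2m$. The parity alternates in sign along $S_1$, whose spacing is $2/\sqrt{2m}$, and equals $1$ at the largest point. Its top divided difference gives $g_D=(2m)^mu_1^{2m}/(2m)!$. So $H=\delta^m\rho_0\,m^m/m!$, and \eqref{eq:parity} follows from \eqref{eq:lead} and \eqref{eq:omega}. \qed

\subsection{Proof for Theorem~\ref{thm:comp}}

We first verify the sufficient condition on $W$ stated before the theorem.

\begin{lemma}\label{lem:generic}
If $d_1\ge d+p-1$ and every $d$ rows of $W$ are linearly independent, then $Y$ is $p$-determining.
\end{lemma}

\begin{proof}[Proof for Lemma~\ref{lem:generic}]
Let $P\ne0$ have degree $k\le p$. A nonzero form of positive degree has a nonzero derivative along at least one of any $d$ independent vectors. We can therefore choose $k$ distinct rows of $W$, one at a time, along which the iterated derivative of $P_k$ is a nonzero constant. That constant is the Fourier coefficient of $\xi\mapsto P(W^\intercal\xi)$ at the chosen set of indices. So $P$ does not vanish on $Y$.
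\end{proof}

The next lemma turns a weighted norm into a degree profile. Its hypothesis on the images is what excludes the divergence seen in Theorem~\ref{thm:sharp}.

\begin{lemma}\label{lem:graded}
Let $E=\bigoplus_kE_k$ be an orthogonal decomposition of a finite-dimensional Euclidean space. Let $M$ and $M_\eps=M+O(\eps)$ be linear maps from $E$ to a Euclidean space, with $M_\eps(E_{\le k})=M(E_{\le k})$ for all $k$. Let $\ell\in M(E)$. Then the minimizer of $\sum_k\eps^{-k}|\beta_k|^2$ subject to $M_\eps\beta=\ell$ is $\beta^*+O(\eps)$, where $\beta^*$ is the unique solution of $M\beta=\ell$ with the smallest profile $(|\beta_k|^2)_k$. Moreover, $\beta_k^*=M_k^\intercal\lambda_k$, where $M_k=M|_{E_k}$ and $\lambda_k$ lies in the orthogonal complement $U_k$ of $M(E_{<k})$ in $M(E_{\le k})$.
\end{lemma}

\begin{proof}[Proof for Lemma~\ref{lem:graded}]
Any feasible point of the form $\beta_k=\eps^kM_{\eps,k}^\intercal\sum_j\eps^{-j}\lambda_j$, with $\lambda_j\in U_j$, satisfies the Lagrange conditions and so is the minimizer. By hypothesis, $M_{\eps,k}^\intercal\lambda_j=0$ for $j>k$. Hence $\beta=(B+O(\eps))\lambda$, where $\lambda=\sum_j\lambda_j$ and $(B\lambda)_k=M_k^\intercal\lambda_k$.

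The map $MB$ is block triangular on $M(E)=\bigoplus_kU_k$. Its diagonal blocks are positive definite, because $M_k$ followed by the projection onto $U_k$ is surjective. So the feasibility equation has a solution $\lambda=(MB)^{-1}\ell+O(\eps)$, and the minimizer is $\beta^*+O(\eps)$ with $\beta^*=B(MB)^{-1}\ell$.

Let $e\in\ker M$ be nonzero, with highest nonzero block $e_k$. Then $M_ke_k\in M(E_{<k})$, so $\ip{\beta_k^*}{e_k}=\ip{\lambda_k}{M_ke_k}=0$. The profile of $\beta^*+e$ is therefore strictly larger than that of $\beta^*$.
\end{proof}

\textbf{Step 1: symmetry.}
Let $z=(\tilde u,y)\in\R^{r+1}$ and $q=\eps|z|^2$, so that inputs correspond to $u_0=1$. The reproducing kernel of the forms of degree $k$ under the Fischer product is $\ip z{z'}^k/k!$. By \eqref{eq:mehler} and Lemma~\ref{lem:kernel}, if the labels can be fitted, then
\[
\hat f=\sum_{k=0}^p\mu_k(q)P_k(z),
\]
where the forms $P_k$ minimize $\sum_kr^k\|P_k\|_F^2$ subject to fitting them.

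We have $\deg\mu_k\le(p-k)/2$ and $\mu_k(0)=\sigma^{(k)}(0)\neq0$. So $\sum_kP_k\mapsto\sum_k\mu_k(q)P_k$ is a triangular bijection on the polynomials of degree at most $p$ in $z$. Since $D\le p$, the labels can be fitted. Since $Y$ is $p$-determining, fitting them on $S\times Y$ is the same as fitting them on $S\times\R^d$. These constraints and the objective are invariant under orthogonal maps of $y$, and the minimizer is unique. Each $P_k$ is therefore a polynomial in $\tilde u$ and $|y|^2$, or equivalently in $\tilde u$ and $q$. For such polynomials, the constraints are exactly \eqref{eq:cons}.

\textbf{Step 2: harmonic coordinates.}
For a form $Q$ of degree $l$ on $\R^{r+1}$,
\begin{equation}\label{eq:lap}
\Delta(|z|^{2i}Q)=2i(r+2l+2i-1)|z|^{2i-2}Q+|z|^{2i}\Delta Q .
\end{equation}
For a form $P(\tilde u)$ of degree $l$, define
\[
\cH P=\sum_{0\le i\le l/2}\frac{(-q)^i\Delta^iP}{2^i\,i!}\prod_{t=1}^i\frac r{r+2l-1-2t}.
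\]
By \eqref{eq:lap}, $\cH P$ is a harmonic form in $z$. Multiplication by $|z|^2$ is adjoint to $\Delta$, so
\[
\|\cH P\|_F^2=\fp P{\cH P}=(1+O(\eps))\|P\|_F^2 .
\]
Here we used $\fp P{q^i\Delta^iP}=\eps^i\|\Delta^iP\|_F^2$. The same adjointness and \eqref{eq:lap} show that the forms $q^j\cH P$ with different pairs $(l,j)$ are orthogonal, and that
\begin{equation}\label{eq:cost}
r^{l+2j}\|q^j\cH P\|_F^2=r^l\,\|\cH P\|_F^2\prod_{t=1}^j2t(r+2l+2t-1)=r^{l+j}\,2^jj!\,(1+O(\eps))\|P\|_F^2 .
\end{equation}
By triangularity, the forms $q^j\cH\tilde u^\alpha$ with $|\alpha|+2j=k$ are a basis of the invariant forms of degree $k$. Hence $\hat f=\sum\beta_{\alpha,j}\psi^\eps_{\alpha,j}$, where
\[
\psi^\eps_{\alpha,j}=\frac{q^j\mu_{|\alpha|+2j}(q)}{\sqrt{2^j\,j!\,\alpha!}}\,\cH\tilde u^\alpha=\psi_{\alpha,j}+O(\eps)
\]
coefficientwise as polynomials in $(\tilde u,q)$. Collect the coefficients with $|\alpha|+j=k$ into a block $\beta_k\in E_k$. By \eqref{eq:cost}, the objective is $\sum_k\eps^{-k}|C_k\beta_k|^2$ for matrices $C_k=I+O(\eps)$.

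\textbf{Step 3: the spans do not depend on $r$.}
Put $\chi_{\alpha,j}=q^j\mu_{|\alpha|+2j}(q)\tilde u^\alpha$ for $|\alpha|+2j\le p$. These polynomials are linearly independent, being the images of distinct monomials under the bijection in Step~1. Each of $\psi_{\alpha,j}$ and $\psi^\eps_{\alpha,j}$ is a nonzero multiple of $\chi_{\alpha,j}$ plus a combination of the $\chi_{\alpha',j+i}$ with $i\ge1$ and $|\alpha'|=|\alpha|-2i$. The latter indices have the smaller degree $|\alpha|+j-i$. So $\cB_\sigma$ is linearly independent, and for every $k$,
\begin{equation}\label{eq:flag}
\spn\{\psi^\eps_{\alpha,j}\}_{|\alpha|+j\le k}=\spn\{\chi_{\alpha,j}\}_{|\alpha|+j\le k}=\spn\{\psi_{\alpha,j}\}_{|\alpha|+j\le k}.
\end{equation}

Let $M$ send $\beta$ to the tuple $\big(\sum\beta_{\alpha,j}\psi_{\alpha,j}((1,v),\cdot)\big)_{v\in S}$ of polynomials in $q$, with any fixed inner product on such tuples. Define $M_\eps$ in the same way from the $\psi^\eps_{\alpha,j}$, after replacing each $\beta_k$ by $C_k^{-1}\beta_k$. By \eqref{eq:flag} and the feasibility shown in Step~1, Lemma~\ref{lem:graded} applies with $\ell=(c(v))_{v\in S}$. It gives $\hat f=g_\sigma+O(\eps)$ in the fixed finite-dimensional space $\spn\cB_\sigma$. Nothing in the argument used that $S$ and $Y$ come from Boolean cubes, so the statement for real inputs follows as well. \qed

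\subsection{Proof for Corollary~\ref{cor:gap}}

We keep the notation of the preceding proof and regard each $\mu_l(\cdot)$ as a polynomial in $q$. Since $(1+t)\sigma^{(l+1)}=(p-l)\sigma^{(l)}$, Gaussian integration by parts gives
\[
q\,\mu_{l+2}(q)=(p-l)\mu_l(q)-\mu_{l+1}(q).
\]
By induction on $j$ and \eqref{eq:flag}, for $k\le p$,
\[
M(E_{\le k})=\spn\{q^j\mu_{l+2j}(q):l+j\le k\}=\spn\{\mu_0(\cdot),\dots,\mu_k(\cdot)\}.
\]
This space consists of the functions $q\mapsto\E P(\sqrt qG)$, where $P$ has degree at most $p$ and is divisible by $(1+t)^{p-k}$. Such a function is identically $1$ if and only if $P(t)+P(-t)=2$.

Suppose that $k<p$ and such a $P$ exists. Then $P(-1)=0$ and $P(1)=2$, so $P'$ is nonzero. It is also even, and hence divisible by $(1-t^2)^{p-k-1}$. This forces $2(p-k-1)\le p-1$, that is, $k\ge\lfloor p/2\rfloor$. Conversely, for $k=\lfloor p/2\rfloor$, a multiple of $\int_{-1}^t(1-t'^2)^{p-k-1}dt'$ has all the required properties.

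The highest nonzero block of $\beta^*$ therefore has index $k=\lfloor p/2\rfloor$, and $g_\sigma$ has degree at most $k$ in $u$. By Lemma~\ref{lem:graded}, $\beta^*_k=M_k^\intercal\lambda_k$ with $0\ne\lambda_k\in U_k$. Since $M(E_{\le k})=M(E_{<k})+\R\mu_k(\cdot)$, we have $\ip{\lambda_k}{\mu_k(\cdot)}\ne0$. Among the elements of $\cB_\sigma$ of degree at most $k$, only $\psi_{(0,k),0}$ contains $u^k$. Its image under $M$ is $\mu_k(\cdot)/\sqrt{k!}$ modulo $M(E_{<k})$. So the coefficient of $u^k$ in $g_\sigma((1,u),1)$ is $\ip{\lambda_k}{\mu_k(\cdot)}\,\mu_k(1)/k!$. It is nonzero because $\mu_k(1)>0$. \qed

\subsection{Proof for Corollary~\ref{cor:ldhd}}

In both cases $\hat f-g\to0$ uniformly. The first claim follows because $g$ is the only element of $\cL$ that agrees with $c$ on $S$. For $A\subseteq[n_0]$, let $\lambda(F)$ be the mean of $F(V_0^\intercal s)\prod_{i\in A}s_i$ over the training patterns $s$. Then
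\[
\lambda^ve^{\ip wv}=\prod_{i\in A}\sinh(V_0w)_i\prod_{i\in[n_0]\setminus A}\cosh(V_0w)_i\prod_{i>n_0}e^{(V_0w)_i}.
\]
So $\lambda$ has order at least $|A|$, and $\lambda^{[|A|]}=\prod_{i\in A}(V_0w)_i$ lies in $\cL$. If the first $n_0$ rows of $V_0$ are linearly independent, these $2^{n_0}$ products are linearly independent, and $\dim\cL=|S|=2^{n_0}$. \qed

\end{document}
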